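\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\opn}[1]{\left\|#1\right\|_{\rm op}}
\newcommand{\inp}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\BPM}{\textsf{BPM}}
\newcommand{\PPM}{\textsf{PPM}}
\DeclareMathOperator{\esc}{esc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Spurious Minima Are Narrow: Escape Radii and Global Convergence\\ of the Broximal Point Method on Wide ReLU Networks}
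\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Broximal Point Method (\BPM) repeatedly minimizes the objective over a ball. It was proposed as a way out of spurious local minima, but its global guarantees assume convexity or an abstract substitute for it. We prove global guarantees for neural network training by showing that the spurious minima there are \emph{narrow}. Consider a scalar-output two-layer ReLU network with $m$ neurons, $n<m$ samples, a differentiable convex loss and any weight decay. Every non-optimal parameter $\theta$ is at distance at most $\norm{\theta}/\sqrt{m-n}$ from the set of strictly better parameters. For $n\ge4$ this is optimal, constant included, up to replacing $m-n$ by $m-n+4$. Hence, if all points of the initial sublevel set have norm at most $R$, then \BPM\ with any radius $t>R/\sqrt{m-n}$ reaches an \emph{exact global minimizer} in finitely many steps. If $m\ge4(n+1)$ and $t\ge3R\sqrt{(n+1)/m}$, convergence is both finite and \emph{linear}, for every closed convex loss. Analogous results hold for Burer--Monteiro factorizations, with no genericity assumption on the cost. At any depth, we prove the distance bound $\sqrt2\norm{\theta}/\sqrt{m-n}$ for unregularized ReLU networks with first-layer biases and distinct inputs. We also prove finite and linear global convergence for deep networks with spectrally constrained inner layers and weight decay on the outer ones, when $m\ge4n(n+1)+2$ and the radius is of order $n/\sqrt m$ times that of the search domain. All convergence results count calls to an exact ball oracle.
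\end{abstract}

\section{Introduction}

Neural network training is the central nonconvex problem of machine learning. Its objective can have spurious local minima however wide the network is \citep{yun,ding}. A method that only makes infinitesimal improving moves therefore cannot succeed from every starting point. This paper asks how far such a method has to look.

\subsection{Global optimization of overparameterized models}

Our basic problem is
\begin{equation}\label{eq:main}
\min_{\theta\in\R^{p\times m}}\ f(\theta):=\ell(h(\theta))+\frac\lambda2\norm{\theta}^2,
\qquad h(\theta):=\sum_{j=1}^m\phi(\theta_j)\in\R^n .
\end{equation}
The columns $\theta_j$ are the \emph{neurons}, $\norm{\cdot}$ is the Euclidean (Frobenius) norm, and $\lambda\ge0$. The loss $\ell:\R^n\to\R\cup\{+\infty\}$ is closed and convex. We call it differentiable if it is finite and differentiable everywhere. The map $\phi:\R^p\to\R^n$ is continuous, and $\phi(cu)=c^2\phi(u)$ for all $c\ge0$. We write $f_\star:=\inf f$. There are two main examples.
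\begin{itemize}
\item A \emph{two-layer ReLU network} on inputs $z_1,\dots,z_n$ has $\theta_j=(a_j,w_j)$ and $\phi(a,w)=(a\,\sigma(w^\top z_i))_{i=1}^n$, where $\sigma(s)=\max\{s,0\}$.
\item A \emph{quadratic model} has $\phi(u)=(u^\top A_iu)_{i=1}^n$ with symmetric $A_i$, so that $h_i(\theta)=\inp{A_i}{\theta\theta^\top}$. This is the Burer--Monteiro factorization of a convex problem over positive semidefinite matrices.
\end{itemize}
Deep networks are introduced in Section~\ref{sec:deep}.

\subsection{The Broximal Point Method}

\citet{bpm} study the iteration
\begin{equation}\tag{\BPM}
\boxed{\ \theta^{k+1}\in\argmin_{\norm{\theta-\theta^k}\le t_k}f(\theta)\ }
\end{equation}
and show that for convex $f$ it converges linearly and in finitely many steps. Unless stated otherwise, we take $t_k\equiv t$. Our guarantees hold for every choice of minimizer in each step. Function values never increase along the iterates, so $\norm{\theta^k}\le R(\theta^0)$, where
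\[
R(\theta^0):=\sup\{\norm\theta: f(\theta)\le f(\theta^0)\}.
\]
If $\ell\ge0$ and $\lambda>0$, then $R(\theta^0)^2\le 2f(\theta^0)/\lambda$. A ball of radius $2R(\theta^0)$ contains the whole sublevel set, so the regime of interest is $t\ll R(\theta^0)$.

\subsection{The escape radius}

\begin{definition}[Escape radius]
If $f_\star<f(\theta)<+\infty$, the \emph{escape radius} of $\theta$ is
\[
\esc(\theta):=\inf\{\norm{\theta'-\theta}: f(\theta')<f(\theta)\}.
\]
\end{definition}
The spurious local minima are exactly the points with $\esc(\theta)>0$. If $t>\esc(\theta)$, a step of \BPM\ from $\theta$ strictly decreases $f$. If $t<\esc(\theta)$, the constant sequence $\theta^k\equiv\theta$ is a run of \BPM.

\subsection{Summary of contributions}

\begin{enumerate}
\item \textbf{A sharp bound on the width of spurious minima.} For problem \eqref{eq:main} with differentiable $\ell$ and $m>n$, we prove $\esc(\theta)\le\norm\theta/\sqrt{m-n}$. For $n\ge4$, two-layer ReLU networks with the squared loss come arbitrarily close to $\norm\theta/\sqrt{m-n+4}$ (Section~\ref{sec:two}).
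\item \textbf{Low-rank factorization for every cost.} For quadratic models with differentiable $\ell$, we get $\esc(\theta)\le2\norm\theta/\sqrt m$ as soon as $m\ge2\sqrt n$. The same holds for semidefinite programs with linearly independent constraint gradients (Section~\ref{sec:bm}).
\item \textbf{A bound independent of depth.} For unregularized ReLU networks of width $m>n$, with first-layer biases, distinct inputs and a differentiable convex loss, $\esc(\theta)\le\sqrt2\norm\theta/\sqrt{m-n}$ at every depth (Section~\ref{sec:deep}).
\item \textbf{A separation from proximal methods.} For every step size, there is a two-sample problem on which the exact Proximal Point Method is trapped at all widths $m\ge3$, while \BPM\ succeeds with radius $O(1/\sqrt m)$ (Section~\ref{sec:ppm}).
\item \textbf{Convergence theory.} We obtain finite and linear convergence to a global minimizer for \eqref{eq:main} with a bounded initial sublevel set (Section~\ref{sec:conv}), and for deep networks with spectral constraints (Section~\ref{sec:convdeep}). Table~\ref{tab} lists sufficient widths and radii. The results in the table need no assumption on the data and no random initialization.
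\end{enumerate}

\begin{table}[t]
\centering\small
\caption{Guarantees for \BPM. All losses are closed and convex. In the first four rows $R\ge R(\theta^0)$ is finite. The last row concerns problem \eqref{eq:spectral}, and $\bar R$ bounds the norm on its initial sublevel set.}\label{tab}
\begin{tabular}{lllll}
\toprule
Model & Loss & Width & Radius & Guarantee\\
\midrule
Two-layer & differentiable & $m>n$ & $t>R/\sqrt{m-n}$ & finite\\
Two-layer & any & $m\ge4(n+1)$ & $t\ge3R\sqrt{(n+1)/m}$ & finite, linear\\
Two-layer & smooth & $m\ge2$ & $t\ge3R/\sqrt m$ & limiting error $O(R^4/m)$\\
Quadratic & differentiable & $m\ge2\sqrt n$ & $t>2R/\sqrt m$ & finite\\
Any depth & nonnegative & $m\ge4n(n+1)+2$ & $t\ge13(n+1)\bar R/\sqrt m$ & finite, linear\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comments on practical utility}

Exact minimization over a ball is a hard problem, and we make no claim about running time. Our bound on the number of steps to \emph{exact} termination is exponential in the number of parameters, whereas the linear rates do not involve that number.

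The proofs do identify a specific move inside the ball: remove a few redundant neurons, compensate with the others, and regrow the removed ones. In Theorem~\ref{thm:esc} this takes one null-space computation and one optimization over a single neuron. For quadratic models the latter is an eigenvector computation.

\section{BPM and Two-Layer Networks}\label{sec:two}

\begin{theorem}\label{thm:esc}
In problem \eqref{eq:main}, let $\ell$ be differentiable and $m>n$. Every $\theta$ with $f(\theta)>f_\star$ satisfies
\[
\boxed{\ \esc(\theta)\le\frac{\norm\theta}{\sqrt{m-n}}\ }
\]
\end{theorem}

Multiplying neuron $j$ by $\sqrt{1+\delta_j}$ changes the output linearly in $\delta$. The output is therefore preserved on a subspace of dimension at least $m-n$. Such a subspace always contains a vector with a pronounced peak, and this vector removes one neuron at small total cost. For $m\ge2n$, the bound is at most $\sqrt2$ times the root-mean-square norm of a single neuron.

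\begin{theorem}\label{thm:lower}
Let $m\ge n\ge4$ and $\varepsilon\in(0,1)$. There are $n$ inputs in $\R^2$, labels $y\in\R^n$ and $\lambda>0$ with the following property. The two-layer ReLU network with loss $\ell(h)=\frac12\norm{h-y}^2$ has a non-optimal point $\theta$ with
\[
\esc(\theta)\ge(1-\varepsilon)\frac{R(\theta)}{\sqrt{m-n+4}}\ge(1-\varepsilon)\frac{\norm\theta}{\sqrt{m-n+4}} .
\]
\end{theorem}

So the worst-case ratio $\esc(\theta)/\norm\theta$ is governed by the \emph{excess} width. For $m>n\ge4$, it tends to zero if and only if $m-n\to\infty$.

\begin{remark}[Ball-convexity does not explain these results]
The nonconvex theory of \citet{bpm} assumes $B_t$-convexity. They show that this places the convex hull of the minimizers within distance $t$ of the minimizers. Suppose \eqref{eq:main} has a minimizer, and let $D$ be the least norm of one. By Fact~\ref{fact:cara}, some minimizer of norm $D$ has at most $n+1$ nonzero neurons. Its average over all permutations of the neurons has norm at most $D\sqrt{(n+1)/m}$. Thus $B_t$-convexity requires $t\ge(1-\sqrt{(n+1)/m})D$, which is not a small fraction of $D$ for wide networks.
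\end{remark}

\section{BPM and Low-Rank Factorization}\label{sec:bm}

In a quadratic model, neurons can be mixed as well as rescaled. This lowers the required width from $n$ to about $\sqrt{2n}$.

\begin{theorem}\label{thm:bm}
Consider a quadratic model with differentiable $\ell$ and $m(m+1)/2>n$. Every $\theta$ with $f(\theta)>f_\star$ satisfies
\begin{equation}\label{eq:bm}
\esc(\theta)\le\norm\theta\sqrt{\frac{m}{m(m+1)/2-n}} .
\end{equation}
In particular, $\esc(\theta)\le2\norm\theta/\sqrt m$ if $m\ge2\sqrt n$.
\end{theorem}

\begin{corollary}\label{cor:sdp}
Let $f(\theta)=\inp{A_n}{\theta\theta^\top}$ if $\inp{A_i}{\theta\theta^\top}=b_i$ for all $i<n$, and $f(\theta)=+\infty$ otherwise. Assume that $A_1\theta,\dots,A_{n-1}\theta$ are linearly independent at every feasible $\theta$, and that $m(m+1)/2>n$. Then \eqref{eq:bm} holds at every feasible non-optimal $\theta$.
\end{corollary}

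Above this rank threshold, \citet{bvb} exclude spurious minima for \emph{generic} cost matrices. Genericity cannot be dropped: the Max-Cut relaxation on $p$ vertices can have spurious minima at $m=p/2$ \citep{ocarroll}. Corollary~\ref{cor:sdp} covers every cost matrix. For Max-Cut we have $n=p+1$ and $\norm\theta^2=p$. At $m=p/2$, all escape radii are therefore at most $2+o(1)$, in a feasible set of diameter $2\sqrt p$.

\section{BPM and Deep Networks}\label{sec:deep}

Let $Z\in\R^{d\times n}$ have columns $z_1,\dots,z_n$. A ReLU network of depth $L\ge2$ has parameters $\theta=(W_1,\dots,W_L)$, with $\norm\theta^2=\sum_r\norm{W_r}^2$, and computes
\begin{equation}\label{eq:net}
H_0=Z,\qquad H_r=\sigma(W_rH_{r-1})\quad(1\le r<L),\qquad h(\theta)=W_LH_{L-1}\in\R^{d'\times n}.
\end{equation}
All hidden layers have width $m$. The number $d'$ of outputs is arbitrary, and $\ell$ is now a function on $\R^{d'\times n}$. First-layer biases are modeled by giving every input the last coordinate $1$.

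\begin{theorem}\label{thm:deepesc}
Let the inputs be distinct and have last coordinate $1$. Let $m>n$, and let $f(\theta)=\ell(h(\theta))$ with $\ell$ convex and differentiable. For every $L\ge2$, every $\theta$ with $f(\theta)>f_\star$ satisfies
\[
\esc(\theta)\le\frac{\sqrt2\,\norm\theta}{\sqrt{m-n}} .
\]
\end{theorem}

For $m\ge2n$ this is optimal within a factor of $2$. Indeed, take the squared loss with nonzero labels, let every row of $W_1$ be $(0,\dots,0,-1)$, and set the other layers to zero. Any better network has an active neuron in its first layer. Hence $\esc(\theta)\ge\norm\theta/(\sqrt m\max_i\norm{z_i})$, and $\max_i\norm{z_i}$ can be arbitrarily close to $1$.

\section{BPM and Proximal Methods}\label{sec:ppm}

The Proximal Point Method (\PPM) takes $\theta^{k+1}$ to be a global minimizer of $f(\theta)+\frac1{2\gamma}\norm{\theta-\theta^k}^2$. For convex objectives, a non-final \BPM\ step is a \PPM\ step with a suitable $\gamma$ \citep{bpm}. On neural networks the two methods respond differently to width.

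\begin{proposition}\label{prop:ppm}
For every $\gamma>0$ there are two labeled samples in $\R$ such that the following holds for all $m\ge3$. The two-layer ReLU network with the squared loss and $\lambda=1$ has a spurious local minimum $\theta^0$ that \PPM\ with step size $\gamma$ never leaves. From the same point, \BPM\ with $t=3/\sqrt{m-2}$ reaches a global minimizer in finitely many steps.
\end{proposition}

The reason is that both the gain and the proximal penalty for relocating a neuron scale with its squared norm. Making neurons lighter does not change this balance. It does, however, bring the move inside a ball of fixed radius.

\section{Convergence Theory: Shallow Case}\label{sec:conv}

\begin{theorem}\label{thm:conv}
Consider problem \eqref{eq:main}. Let $f(\theta^0)<+\infty$ and $R(\theta^0)\le R$ with $0<R<\infty$, and run \BPM\ with radius $t$.
\begin{enumerate}[(i)]
\item If $\ell$ is differentiable, $m>n$ and $t>R/\sqrt{m-n}$, then $\theta^K$ is a global minimizer for some finite $K$. In the settings of Theorem~\ref{thm:bm} and Corollary~\ref{cor:sdp}, the same holds if $t>R\sqrt{m/(m(m+1)/2-n)}$.

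\item Suppose that some global minimizer has at most $s\ge1$ nonzero neurons. This always holds with $s=n+1$, and for quadratic models with $s=\lfloor\sqrt{2n+2}\rfloor$. Let
\[
\kappa=\frac{s}{m-n-s-1},\qquad\text{or, for a quadratic model,}\qquad \kappa=\frac{sm}{\binom{m-s+2}{2}-n-2},
\]
where $s\le m$ and the denominator used is positive. If $t\ge2R\sqrt\kappa$, then $\theta^K$ is a global minimizer for some finite $K$, and for all $k\ge0$,
\begin{equation}\label{eq:rate}
f(\theta^{k+1})-f_\star\le\left(1-\min\left\{1,\frac{t^2}{8R^2}\right\}\right)\left(f(\theta^k)-f_\star\right).
\end{equation}

\item Let $\nabla\ell$ be $\beta$-Lipschitz, let $\norm{\phi(v)}\le B\norm v^2$ for all $v$, and let $m\ge2$ and $t\ge3R/\sqrt m$. For every model $u$ of any width with $\norm u\le R$,
\[
f(\theta^K)-f(u)\le\left(1-\frac1m\right)^K\left(f(\theta^0)-f(u)\right)+\frac{8\beta B^2R^4}{m}.
\]
\end{enumerate}
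\end{theorem}

\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:conv}. For (ii), we spend half of the radius on freeing $s$ neurons, keeping the output and the norm fixed. We then scale the model by $\sqrt{1-\eta}$ and place a minimizer, scaled by $\sqrt\eta$, in the free neurons. The output and the regularizer become convex combinations with weight $\eta$, so the gap contracts by $1-\eta$. This second move has length at most $\sqrt{2\eta}R$.
\end{proof}

We record four consequences.

$\bullet$ \textbf{The threshold is sharp.} By Theorem~\ref{thm:lower}, for $n\ge4$ the threshold $R/\sqrt{m-n}$ in (i) cannot be replaced by $cR$ with any $c<1/\sqrt{m-n+4}$.

$\bullet$ \textbf{No conditioning enters the rate.} Inequality \eqref{eq:rate} involves neither a smoothness constant nor a kernel eigenvalue. It covers the hinge loss and hard constraints on the outputs.

$\bullet$ \textbf{Width below the sample size.} For two-layer ReLU networks with $\norm{z_i}\le1$ and $\ell(h)=\frac1{2n}\norm{h-y}^2$, we can take $\beta=1/n$ and $B=\sqrt n/2$. The last term in (iii) is then $2R^4/m$, whatever the value of $n$.

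$\bullet$ \textbf{Other trust regions.} The convergence proofs use only that the trust region is compact and contains the Euclidean ball. They apply, for example, to the spectral-norm balls considered by \citet{noneuclid}.

\section{Convergence Theory: Deep Case}\label{sec:convdeep}

Without regularization the sublevel sets are unbounded, so we let the radius follow the norm of the iterate. Define
\begin{equation}\label{eq:mu}
\mu:=\min_{\norm g=1}\ \max_{\norm a=\norm w=1}\inp{g}{a\,\sigma(w^\top Z)},\qquad g\in\R^{d'\times n},\ a\in\R^{d'},\ w\in\R^d .
\end{equation}
This number does not depend on the width or the depth.

\begin{theorem}\label{thm:deeplin}
In the setting of Theorem~\ref{thm:deepesc}, we have $\mu>0$. Let $\ell(h)=\frac12\norm{h-y}^2$, $\tau>0$ and $f(\theta^0)>0$. If \BPM\ uses radii $t_k\ge\sqrt{2/(m-n)}\norm{\theta^k}+\tau\sqrt L$, then for all $k\ge0$,
\[
f(\theta^{k+1})\le\left(1-\min\left\{\frac{\mu^2}{\opn Z^2},\ \frac{\mu\,\tau^L}{\sqrt{2f(\theta^0)}}\right\}\right)f(\theta^k).
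\]
\end{theorem}

With $\tau=1$, the contraction factor does not depend on the depth.

For a regularized problem, fitting the labels is not enough: the method must find the best trade-off between loss and norm among all deep networks. We achieve this when the inner layers are constrained in the spectral norm, as in norm-constrained training \citep{pethick}. For the network \eqref{eq:net}, let
\begin{equation}\label{eq:spectral}
f(\theta):=\begin{cases}\ell(h(\theta))+\frac\lambda2\left(\norm{W_1}^2+\norm{W_L}^2\right)&\text{if }\opn{W_r}\le1\text{ for }1<r<L,\\ +\infty&\text{otherwise.}\end{cases}
\end{equation}

\begin{theorem}\label{thm:spectral}
Let $L\ge2$ and $\lambda>0$, let $\ell\ge0$ be closed and convex, and let the inputs be arbitrary. Suppose that $0<f(\theta^0)<+\infty$, and set
\[
R^2:=2f(\theta^0)/\lambda,\qquad \bar R^2:=R^2+(L-2)m,\qquad q:=n(n+1).
\]
\begin{enumerate}[(i)]
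\item Some global minimizer of \eqref{eq:spectral} uses at most $q$ neurons in each hidden layer. That is, all other neurons have zero incoming and outgoing weights.
\item Suppose that some global minimizer uses at most $s\ge1$ neurons in each hidden layer, that $m>q+s+1$, and that
\[
t\ge9\bar R\sqrt{\frac{s}{m-q-s-1}} .
\]
Then \BPM\ reaches a global minimizer in finitely many steps, and \eqref{eq:rate} holds for all $k\ge0$.
\end{enumerate}
In particular, the conclusion of (ii) holds whenever $m\ge4q+2$ and $t\ge13(n+1)\bar R/\sqrt m$.
\end{theorem}

Fix the data, the depth, $\lambda$ and a finite loss, and let $m\to\infty$ with $R^2=O(m)$. The sufficient radius $13(n+1)\sqrt{R^2/m+L-2}$ stays bounded. In contrast, an initial point whose first layer has unit-norm rows is at distance at least $\sqrt m-O(1)$ from every minimizer.

\begin{remark}[Weight decay on all layers]
For $L\ge3$, Theorem~\ref{thm:deepesc} does not extend to the objective $\ell(h(\theta))+\frac\lambda2\norm\theta^2$ with $\lambda>0$. For differentiable $\ell$, this objective exceeds its value at $0$ by at least $\frac\lambda2\norm\theta^2-\norm{\nabla\ell(0)}\norm Z\norm\theta^L$. So the origin minimizes it on a ball whose radius does not shrink with the width.
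\end{remark}

\section{Ball oracles and loss landscapes in the literature}

Ball oracles for convex functions were studied by \citet{carmon}. \citet{bpm} introduced \BPM\ with nonconvex problems in mind and analyzed it under ball-convexity. Later work treats general norms \citep{noneuclid}, sharper convex rates \citep{sharper}, and nonconvex objectives under a broximal alignment condition \citep{alignment}. We assume neither of these nonconvex conditions and derive the radius from the architecture.

The closest results on landscapes show that wide networks admit non-increasing \emph{paths} towards the optimal value \citep{haeffele,venturi,nguyen,wang}; see also \citet{freeman} and \citet{kuditipudi} for paths of nearly constant loss. In particular, \citet{haeffele} remove a neuron by rescaling along a linear dependence, and show that a local minimum with a vanishing neuron is global. We use both ideas, along with their matrix counterparts \citep{barvinok,pataki,burer}. A non-increasing path can be flat for a long distance, so its existence gives no guarantee for \BPM. Applying these arguments to the $n+1$ lightest neurons gives a distance of order $\norm\theta\sqrt{n/m}$, which is a constant fraction of $\norm\theta$ at $m=2n$. To our knowledge, the sharp escape radius, its matrix and deep versions, and the resulting convergence theory are new.

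Several other ingredients have known sources. Adding one neuron at a time, as in Theorems~\ref{thm:conv}(iii) and~\ref{thm:deeplin}, is the greedy argument for convex neural networks \citep{bengio,bach}. Deleting weights with a least-norm correction goes back to \citet{hassibi}. \citet{neyshabur} obtain convexity by placing deep networks side by side. \citet{jacot} use Gram matrices to show that $n(n+1)$ neurons per layer suffice under weight decay, and Theorem~\ref{thm:spectral}(i) adapts that idea. The iteration in Lemma~\ref{lem:reweight} resembles partial coloring in discrepancy theory \citep{lovett}.

\appendix
\part*{Appendix}

\section{Basic Facts}

For a nonnegative vector $\omega$, write $|\omega|:=\sum_j\omega_j$.

\begin{fact}\label{fact:sqrt}
For $\delta\ge-1$ we have $(\sqrt{1+\delta}-1)^2\le\delta^2$, or equivalently $\sqrt{1+\delta}\ge1+\delta/2-\delta^2/2$. By diagonalization, both inequalities hold in the semidefinite order for symmetric matrices $\Delta\succeq-I$.
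\end{fact}

\begin{fact}[Carath\'eodory's theorem for cones]\label{fact:cara}
For $v_1,\dots,v_m\in\R^q$, there is $c\in\R^m_{\ge0}$ with at most $q$ nonzero entries and $\sum_jc_j^2v_j=\sum_jv_j$.
\end{fact}

Taking $v_j=(\phi(\theta_j),\norm{\theta_j}^2)$ shows that $n+1$ neurons can reproduce the output and the norm of any $\theta$ in \eqref{eq:main}. The next lemma is a standard trace argument.

\begin{lemma}[Peaked vectors]\label{lem:peak}
Let $N>0$.
\begin{enumerate}[(i)]
\item Let $V\subseteq\R^m$ be a subspace with $\dim V\ge N$, and let $\omega\in\R^m_{\ge0}$. There is $\delta\in V\cap[-1,1]^m$ with some entry equal to $-1$ and $\sum_j\omega_j\delta_j^2\le|\omega|/N$.
\item Let $V$ be a space of symmetric $m\times m$ matrices with $\dim V\ge N$, and let $G\succeq0$. There is $\Delta\in V$ with least eigenvalue $-1$ and $\tr(G\Delta^2)\le m\tr(G)/N$.
\end{enumerate}
\end{lemma}

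\begin{proof}
(i) Let $Q(v)=\sum_j\omega_jv_j^2$. After scaling and a change of sign, it suffices to find a nonzero $v\in V$ with $Q(v)\le\norm v_\infty^2|\omega|/N$. This is immediate if $Q$ is degenerate on $V$. Otherwise take a $Q$-orthonormal basis $(v^a)$ of $V$, and put $K_j=\sum_a(v^a_j)^2$. Then $\sum_j\omega_jK_j=\dim V$, so $K_j\ge N/|\omega|$ for some $j$. The vector $v=\sum_av^a_jv^a$ has $Q(v)=K_j=v_j$. Hence $Q(v)/\norm v_\infty^2\le1/K_j\le|\omega|/N$.

(ii) In an eigenbasis of $G$ with eigenvalues $g_i$, we have $\tr(G\Delta^2)=\sum_{i,j}g_i\Delta_{ij}^2$. Apply (i) to the $m^2$ entries, whose total weight is $m\tr G$. The resulting matrix has an entry $-1$, so its operator norm is at least $1$. Divide by this norm and change the sign if necessary.
\end{proof}

\begin{lemma}[Short reweighting]\label{lem:reweight}
Let $v_1,\dots,v_m\in\R^q$, $\omega\in\R^m_{\ge0}$, $s\ge1$ and $N:=m-q-s-1>0$. There is $c\in\R^m_{\ge0}$ with at least $s$ zero entries such that
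\[
\sum_jc_j^2v_j=\sum_jv_j,\qquad\sum_j\omega_jc_j^2=|\omega|,\qquad\sum_j\omega_j(c_j-1)^2\le\frac sN|\omega| .
\]
\end{lemma}

\begin{proof}
For $k=0,\dots,s$ we construct $c\ge0$ that satisfies the two equalities, vanishes on a set $J$ of size $k$, and has $\sum_j\omega_jc_j\ge(1-\frac k{2N})|\omega|$. For $k=0$ take $c=(1,\dots,1)$.

Given $c$ at stage $k<s$, consider the vectors $\delta$ that vanish on $J$ and satisfy
\[
\sum_j\delta_jc_j^2v_j=0,\qquad\sum_j\delta_j\omega_jc_j^2=0,\qquad\sum_j\delta_j\omega_jc_j=0 .
\]
They form a space of dimension at least $m-k-q-2\ge N$. Apply Lemma~\ref{lem:peak}(i) with weights $\omega_jc_j$, whose sum is at most $|\omega|$ by the Cauchy--Schwarz inequality. Set $c_j'=c_j\sqrt{1+\delta_j}$. Then $c'$ satisfies the two equalities, and it vanishes on $J$ and at one further index. By Fact~\ref{fact:sqrt} and the third constraint,
\[
\sum_j\omega_jc'_j\ge\sum_j\omega_jc_j-\frac12\sum_j\omega_jc_j\delta_j^2\ge\sum_j\omega_jc_j-\frac{|\omega|}{2N}.
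\]
This completes the induction. At stage $s$, we get $\sum_j\omega_j(c_j-1)^2=2|\omega|-2\sum_j\omega_jc_j\le s|\omega|/N$.
\end{proof}

The following lemma rests on the observation of \citet[Appendix E.1]{bpm} that iterates two steps apart are separated.

\begin{lemma}[Finite termination]\label{lem:finite}
Let $f$ be a closed function on $\R^D$ with $f(\theta^0)<+\infty$, and let $\norm\theta\le R$ on the set $\{f\le f(\theta^0)\}$. Suppose that every non-optimal point of this set has a strictly better point within distance $t$. Then \BPM\ reaches a global minimizer in fewer than $2(1+2R/t)^D$ steps.
\end{lemma}

\begin{proof}
If $\theta^0,\dots,\theta^{K-1}$ are not optimal, then $f(\theta^0)>\dots>f(\theta^K)$. For $k+2\le j\le K$, the value $f(\theta^j)$ is below $f(\theta^{k+1})$, the minimum of $f$ on the ball around $\theta^k$. Hence $\norm{\theta^j-\theta^k}>t$. The balls of radius $t/2$ around the even iterates are therefore disjoint, and they lie in a ball of radius $R+t/2$. Comparing volumes gives $\lfloor K/2\rfloor+1\le(1+2R/t)^D$.
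\end{proof}

\section{Two-Layer Networks}

For differentiable $\ell$ and a fixed $\theta$, put $g=\nabla\ell(h(\theta))$ and
\begin{equation}\label{eq:psi}
\psi(v):=\inp g{\phi(v)}+\frac\lambda2\norm v^2,\qquad\Psi(u):=\sum_j\psi(u_j).
\end{equation}
Convexity of $\ell$ gives, for $u$ of any width,
\begin{equation}\label{eq:lin}
f(u)-f(\theta)\ge\Psi(u)-\Psi(\theta).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:esc}]
Multiplying $\theta_j$ by $\sqrt{1+\eta}$ changes $f$ by $\eta\psi(\theta_j)+o(\eta)$, for $\eta$ of either sign. So $\esc(\theta)=0$ unless $\psi(\theta_j)=0$ for all $j$, which we now assume. Since $\theta$ is not optimal, \eqref{eq:lin} yields a neuron $v$ with $\psi(v)<0$.

The space $V=\{\delta:\sum_j\delta_j\phi(\theta_j)=0\}$ has dimension at least $m-n$. Take $\delta\in V$ from Lemma~\ref{lem:peak}(i) with $\omega_j=\norm{\theta_j}^2$, and let $\bar\theta_j=\sqrt{1+\delta_j}\,\theta_j$. Then $h(\bar\theta)=h(\theta)$. Moreover $\frac\lambda2\sum_j\delta_j\norm{\theta_j}^2=\sum_j\delta_j\psi(\theta_j)=0$, so $f(\bar\theta)=f(\theta)$. By Fact~\ref{fact:sqrt},
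\[
\norm{\bar\theta-\theta}^2\le\sum_j\delta_j^2\norm{\theta_j}^2\le\frac{\norm\theta^2}{m-n}.
\]
One neuron of $\bar\theta$ is zero. Replacing it by $\sqrt\eta\,v$ gives the value $f(\theta)+\eta\psi(v)+o(\eta)$, which is below $f(\theta)$ for small $\eta>0$. Letting $\eta\downarrow0$ shows that $\esc(\theta)\le\norm{\bar\theta-\theta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Index the samples by $0,\dots,n-1$ and take
\[
z_0=(0,-1),\quad y_0=M+\lambda,\qquad z_i=(i/n,\,1),\quad y_i=(-1)^i\quad(1\le i\le n-1).
\]
We will fix $\lambda$ first and then let $M\to\infty$.

\emph{Step 1: rewriting the objective.} Define
\[
\chi(a,w):=\tfrac12(a^2+\norm w^2)-a\,\sigma(w^\top z_0)\ge0,\qquad
\mathcal J(\theta):=\lambda\sum_j\chi(\theta_j)+\frac12\sum_{i\ge1}(h_i(\theta)-y_i)^2 .
\]
The function $\mathcal J$ is defined for any width and does not depend on $M$. We have
\begin{equation}\label{eq:split}
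\tfrac12\norm\theta^2=h_0(\theta)+\sum_j\chi(\theta_j),\qquad
f(\theta)=\lambda M+\tfrac12\lambda^2+\tfrac12(h_0(\theta)-M)^2+\mathcal J(\theta).
\end{equation}
Call a neuron \emph{silent} if $w^\top z_i\le0$ for all $i\ge1$. If $(a,w)$ is not silent and $w=(w',w'')$, then $-w''<|w'|$. Hence $\sigma(w^\top z_0)\le\norm w/\sqrt2$, and
\begin{equation}\label{eq:chi}
\chi(a,w)\ge\tfrac12(1-2^{-1/2})(a^2+\norm w^2)\ge\tfrac17(a^2+\norm w^2).
\end{equation}
For $c\ge0$, the neuron $\sqrt c\,(1,z_0)$ is silent, has $\chi=0$, and contributes $c$ to $h_0$.

\emph{Step 2: every network with $n-4$ neurons has $\mathcal J\ge1/2$.} If $\mathcal J<1/2$, then $h_i$ has sign $(-1)^i$ for $i\ge1$. The $n-3$ second differences $h_{i-1}-2h_i+h_{i+1}$, $2\le i\le n-2$, are then nonzero and alternate in sign. A neuron contributes to the $i$th difference only if the kink of $s\mapsto\sigma(w's+w'')$ lies in $(\frac{i-1}n,\frac{i+1}n)$, and its contribution has the sign of $a$. It thus affects at most two differences, which are consecutive, and has the required sign for at most one of them. So at least $n-3$ neurons are needed.

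\emph{Step 3: choosing $\lambda$.} The $n-1$ vectors $w=(1,-\frac{j-1}n)$, $1\le j\le n-1$, give a triangular, invertible feature matrix on $z_1,\dots,z_{n-1}$. Hence some network $\zeta$ with $n-1$ neurons fits $y_1,\dots,y_{n-1}$ exactly. Fix $\lambda>0$ so small that $\mathcal J(\zeta)\le1/4$.

\emph{Step 4: the spurious minimum.} Let $\xi$ minimize $\mathcal J$ over networks with $n-4$ neurons. A minimizer exists: silent neurons can be set to zero without increasing $\mathcal J$, and \eqref{eq:chi} bounds the others on sublevel sets. Put $k=m-n+4$ and $c=(M-h_0(\xi))/k$, which is positive for large $M$. Let $\theta$ consist of $k$ copies of $\sqrt c\,(1,z_0)$ followed by $\xi$. Then $h_0(\theta)=M$ and $\mathcal J(\theta)=\mathcal J(\xi)\ge1/2$.

For large $M$, adding the neuron $\sqrt{M-h_0(\zeta)}\,(1,z_0)$ to $\zeta$ gives a network with $n\le m$ neurons, $h_0=M$ and $\mathcal J\le1/4$. By \eqref{eq:split}, $\theta$ is not optimal.

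\emph{Step 5: its escape radius.} Let $f(\theta')<f(\theta)$. By \eqref{eq:split}, $\mathcal J(\theta')<\mathcal J(\xi)$. If the first $k$ neurons of $\theta'$ were all silent, its last $n-4$ neurons would contradict the minimality of $\xi$. So some $\theta'_j$ with $j\le k$ is not silent, and \eqref{eq:chi} gives $\|\theta'_j\|^2\le7\mathcal J(\xi)/\lambda$. Therefore
\[
\esc(\theta)\ge\sqrt{2c}-\sqrt{7\mathcal J(\xi)/\lambda}=\sqrt{2M/k}-O(1).
\]
Finally, if $f(\theta')\le f(\theta)$, then $|h_0(\theta')-M|\le\sqrt{2\mathcal J(\xi)}$ and $\sum_j\chi(\theta'_j)\le\mathcal J(\xi)/\lambda$. By \eqref{eq:split}, $R(\theta)^2=2M+O(1)$. The claim follows for $M$ large enough.
\end{proof}

\section{Low-Rank Factorization}

For a symmetric $\Delta\succeq-I$, the matrix $\bar\theta=\theta(I+\Delta)^{1/2}$ satisfies $\bar\theta\bar\theta^\top=\theta\theta^\top+\theta\Delta\theta^\top$.

\begin{proof}[Proof of Theorem~\ref{thm:bm} and Corollary~\ref{cor:sdp}]
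The symmetric matrices $\Delta$ with $\inp{A_i}{\theta\Delta\theta^\top}=0$ for all $i\le n$ form a space of dimension at least $N=m(m+1)/2-n$. Take $\Delta$ from Lemma~\ref{lem:peak}(ii) with $G=\theta^\top\theta$, and let $\bar\theta=\theta(I+\Delta)^{1/2}$. Then $h(\bar\theta)=h(\theta)$, and $\bar\theta e=0$ for a unit eigenvector $e$ of $\Delta$ with eigenvalue $-1$. By Fact~\ref{fact:sqrt},
\[
\norm{\bar\theta-\theta}^2\le\tr(G\Delta^2)\le m\norm\theta^2/N .
\]

For Theorem~\ref{thm:bm}, let $S=\sum_ig_iA_i+\frac\lambda2I$, so that $\psi(v)=v^\top Sv$ and $\nabla f(\theta)=2S\theta$. If $S\theta\ne0$, then $\esc(\theta)=0$. Otherwise $\Psi(\theta)=0$, and \eqref{eq:lin} gives $v$ with $\psi(v)<0$. Also $\frac\lambda2\tr(\theta\Delta\theta^\top)=\inp S{\theta\Delta\theta^\top}=0$, so $f(\bar\theta)=f(\theta)$. Now $f(\bar\theta+\sqrt\eta\,ve^\top)=f(\theta)+\eta\psi(v)+o(\eta)$, which proves \eqref{eq:bm}. If $m\ge2\sqrt n$, then $N\ge m^2/4$, which gives the last claim.

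For Corollary~\ref{cor:sdp}, the point $\bar\theta$ is feasible and $f(\bar\theta)=f(\theta)$. It suffices to show that $\bar\theta$ is not a local minimizer. We recall the usual argument \citep{bvb}. At a local minimizer, linear independence gives multipliers $\nu_i$ such that $S=A_n-\sum_{i<n}\nu_iA_i$ satisfies $S\bar\theta=0$. Moreover $\inp S{EE^\top}\ge0$ whenever $\inp{A_i\bar\theta}E=0$ for all $i<n$. Every $E=ve^\top$ qualifies, so $S\succeq0$. Then $f(\theta')-f(\bar\theta)=\inp S{\theta'\theta'^\top}\ge0$ for all feasible $\theta'$, although $\theta$ is not optimal. This is a contradiction.
\end{proof}

\begin{lemma}[Short rank reduction]\label{lem:rank}
In a quadratic model, let $1\le s\le m$ and $N:=\binom{m-s+2}2-n-2>0$. For every $\theta$ there is $\bar\theta$ of rank at most $m-s$ with $h(\bar\theta)=h(\theta)$, $\norm{\bar\theta}=\norm\theta$ and $\norm{\bar\theta-\theta}^2\le sm\norm\theta^2/N$.
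\end{lemma}

\begin{proof}
For $k=0,\dots,s$ we construct $U$ of rank at most $m-k$, with the output and norm of $\theta$, such that $\inp\theta U\ge(1-\frac{km}{2N})\norm\theta^2$. Start with $U=\theta$.

Let $k<s$. By the polar decomposition, we may multiply $U$ on the right by an orthogonal matrix so that $G=\theta^\top U$ is symmetric and positive semidefinite. This preserves $UU^\top$ and does not decrease $\inp\theta U$. Let $E\subseteq\R^m$ be a subspace of dimension $m-k$ containing the row space of $U$. Then $U$ and $G$ vanish on $E^\perp$. Consider the symmetric $\Delta$ that vanish on $E^\perp$ and satisfy
\[
\inp{A_i}{U\Delta U^\top}=0\ \ (i\le n),\qquad\tr(U\Delta U^\top)=0,\qquad\tr(G\Delta)=0 .
\]
They form a space of dimension at least $\binom{m-k+1}2-n-2\ge N$. Apply Lemma~\ref{lem:peak}(ii), noting that $\tr G\le\norm\theta^2$, and set $U'=U(I+\Delta)^{1/2}$. This matrix has the output and norm of $\theta$. It vanishes on $E^\perp$ and on a nonzero vector of $E$, so its rank is at most $m-k-1$. By Fact~\ref{fact:sqrt},
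\[
\inp\theta{U'}=\tr\big(G(I+\Delta)^{1/2}\big)\ge\tr G-\tfrac12\tr(G\Delta^2)\ge\inp\theta U-\frac{m\norm\theta^2}{2N}.
\]
At stage $s$, take $\bar\theta=U$ and use $\norm{\bar\theta-\theta}^2=2\norm\theta^2-2\inp\theta{\bar\theta}$.
\end{proof}

\section{Deep Networks}

\begin{lemma}[Inserting a path]\label{lem:path}
Let $m>n$. For every $\theta$ in \eqref{eq:net}, all unit vectors $a\in\R^{d'}$ and $w\in\R^d$, and every $\alpha\ge0$, there is $\theta'$ with
\[
h(\theta')=h(\theta)+\alpha\,a\,\sigma(w^\top Z),\qquad\norm{\theta'-\theta}\le\sqrt{\tfrac2{m-n}}\norm\theta+\sqrt L\,\alpha^{1/L}.
\]
\end{lemma}

\begin{proof}
Fix a hidden layer $r$. Let $P$ be the orthogonal projector onto $\{v\in\R^m:v^\top H_r=0\}$, so that $\tr P\ge m-n$. Put $\omega_j=\|e_j^\top W_r\|^2+\norm{W_{r+1}e_j}^2$. By averaging, there is $j$ with $P_{jj}>0$ and
\begin{equation}\label{eq:avg}
\frac{\omega_j}{P_{jj}}\le\frac{\norm{W_r}^2+\norm{W_{r+1}}^2}{m-n}.
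\end{equation}
Let $b_r=e_j$ and $v_r=Pe_j/P_{jj}$. Then $v_r^\top H_r=0$, $v_r^\top b_r=1$ and $\norm{v_r}^2=1/P_{jj}\ge1$. Having done this for all hidden layers of $\theta$, define
\[
\bar W_r=(I-b_rb_r^\top)\,W_r\,(I-b_{r-1}v_{r-1}^\top),
\]
omitting the left factor for $r=L$ and the right factor for $r=1$.

We have $(I-b_rv_r^\top)(I-b_rb_r^\top)H_r=(I-b_rv_r^\top)H_r=H_r$. By induction, the activations of $\bar\theta$ are $(I-b_rb_r^\top)H_r$, and $h(\bar\theta)=h(\theta)$. The chosen neurons are disconnected, since $b_r^\top\bar W_r=0$ and $\bar W_{r+1}b_r=0$. Next,
\[
W_r-\bar W_r=b_rb_r^\top W_r+(I-b_rb_r^\top)W_rb_{r-1}v_{r-1}^\top
\]
is an orthogonal sum, with the first term absent for $r=L$ and the second absent for $r=1$. Summing over $r$ and using \eqref{eq:avg},
\[
\norm{\bar\theta-\theta}^2\le\sum_{r=1}^{L-1}\left(\|b_r^\top W_r\|^2+\norm{W_{r+1}b_r}^2\norm{v_r}^2\right)\le\frac{2\norm\theta^2}{m-n}.
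\]
Finally, let $\theta'=\bar\theta+\alpha^{1/L}\big(b_1w^\top,\ b_2b_1^\top,\ \dots,\ b_{L-1}b_{L-2}^\top,\ ab_{L-1}^\top\big)$. The added path has norm $\sqrt L\alpha^{1/L}$. It does not interact with the rest of the network and computes $\alpha\,a\,\sigma(w^\top Z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deepesc}]
We first show that $\mu>0$ in \eqref{eq:mu}. Choose $w_0$ such that the numbers $w_0^\top z_i$ are distinct, and order the inputs by these numbers. Changing the last coordinate of $w_0$ subtracts an arbitrary threshold from all of them. Thresholds just below each $w_0^\top z_i$ give $n$ row vectors $\sigma(w^\top Z)$ that form a triangular matrix with positive diagonal. So these vectors span $\R^n$, and the maximum in \eqref{eq:mu} is positive for every $g\ne0$. Continuity and compactness give $\mu>0$.

If $f(\theta)>f_\star$, then $g=\nabla\ell(h(\theta))\neq0$ by convexity. Choose unit vectors $a,w$ with $\inp g{a\,\sigma(w^\top Z)}<0$. For small $\alpha>0$, the point in Lemma~\ref{lem:path} is strictly better than $\theta$. Let $\alpha\downarrow0$.
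\end{proof}

\section{Proximal Methods}

\begin{proof}[Proof of Proposition~\ref{prop:ppm}]
Choose $\varepsilon\in(0,1]$ with $3\varepsilon\gamma<1$. Take the inputs $+1$ and $-1$ with labels $2$ and $1+\varepsilon$, and denote the outputs by $h_+$ and $h_-$. Since $h_++h_-=\sum_ja_j|w_j|$,
\[
f(\theta)=2+\varepsilon+\tfrac12(h_+-1)^2+\tfrac12(h_--\varepsilon)^2+\tfrac12\sum_j(a_j-|w_j|)^2 .
\]
Two neurons attain $f_\star=2+\varepsilon$. Let $\theta^0$ have $a_j=w_j=1/\sqrt m$ for all $j$, so that $f(\theta^0)=f_\star+\varepsilon^2/2$. For every $\theta$, minimizing over each $a_j$ gives
\[
f(\theta)-f(\theta^0)\ge\sum_{j:\,w_j<0}\left(\tfrac12(a_j-|w_j|)^2-\varepsilon a_j|w_j|\right)
\ge-\left(\varepsilon+\tfrac{\varepsilon^2}2\right)\sum_{j:\,w_j<0}w_j^2\ge-\tfrac{3\varepsilon}2\norm{\theta-\theta^0}^2 .
\]
Near $\theta^0$ the sums are empty, so $\theta^0$ is a local minimizer. Since $3\varepsilon<1/\gamma$, it is also the unique minimizer of the proximal subproblem centered at $\theta^0$. On the other hand, $R(\theta^0)^2\le2f(\theta^0)\le7$. So Theorem~\ref{thm:esc} and Lemma~\ref{lem:finite} apply with $t=3/\sqrt{m-2}$.
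\end{proof}

\section{Convergence Theory: Shallow Case}\label{app:conv}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
The initial sublevel set is compact, so minimizers exist. They and all iterates have norm at most $R$.

(i) Combine Lemma~\ref{lem:finite} with Theorem~\ref{thm:esc}, Theorem~\ref{thm:bm} or Corollary~\ref{cor:sdp}.

(ii) Fact~\ref{fact:cara} gives a minimizer with at most $n+1$ nonzero neurons. In a quadratic model, suppose that a minimizer has $r$ nonzero neurons, forming $U\in\R^{p\times r}$, with $r(r+1)/2>n+1$. Some nonzero symmetric $\Delta$ makes $U\Delta U^\top$ orthogonal to $I,A_1,\dots,A_n$. Scale it, changing the sign if necessary, to have least eigenvalue $-1$. Then $U(I+\Delta)^{1/2}$ is a minimizer of rank less than $r$, and a rotation leaves it with fewer than $r$ nonzero neurons. Repeating this gives $r\le\sqrt{2n+2}$.

Let $u$ be a minimizer with at most $s$ nonzero neurons, and let $f(\theta)\le f(\theta^0)$. Apply Lemma~\ref{lem:reweight} with $v_j=\phi(\theta_j)$ and $\omega_j=\norm{\theta_j}^2$, and set $\bar\theta_j=c_j\theta_j$. Permute the neurons of $u$ so that the nonzero ones occupy positions where $\bar\theta$ vanishes. In the quadratic case, take $\bar\theta$ from Lemma~\ref{lem:rank} instead, and multiply $u$ on the right by an orthogonal matrix so that $\bar\theta u^\top=0$. In both cases $\norm{\bar\theta-\theta}\le\sqrt\kappa R\le t/2$.

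Let $\eta=\min\{1,t^2/(8R^2)\}$ and $\theta'=\sqrt{1-\eta}\,\bar\theta+\sqrt\eta\,u$. Then
\[
h(\theta')=(1-\eta)h(\theta)+\eta h(u),\qquad\norm{\theta'}^2=(1-\eta)\norm\theta^2+\eta\norm u^2 .
\]
Convexity of $\ell$ gives $f(\theta')\le(1-\eta)f(\theta)+\eta f_\star$. Since $\inp{\bar\theta}u=0$, Fact~\ref{fact:sqrt} gives
\[
\norm{\theta'-\bar\theta}^2=(1-\sqrt{1-\eta})^2\norm\theta^2+\eta\norm u^2\le2\eta R^2\le t^2/4 .
\]
Thus $\norm{\theta'-\theta}\le t$. Taking $\theta=\theta^k$ proves \eqref{eq:rate}. We have also verified the hypothesis of Lemma~\ref{lem:finite}, which gives finite termination.

(iii) Let $\theta=\theta^k$ and $\eta=1/m$, and use the notation \eqref{eq:psi}. Number the neurons so that $\norm{\theta_1}^2+\norm{\theta_2}^2\le2R^2/m$. Choose $\delta_1,\delta_2\in[-1,1]$, one of them equal to $-1$, with $\delta_1\psi(\theta_1)+\delta_2\psi(\theta_2)=0$. Let $\bar\theta$ be $\theta$ with these two neurons multiplied by $\sqrt{1+\delta_j}$. Then
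\[
\Psi(\bar\theta)=\Psi(\theta),\qquad\norm{\bar\theta-\theta}^2\le2\eta R^2,\qquad\norm{h(\bar\theta)-h(\theta)}\le2\eta BR^2,\qquad\norm{\bar\theta}^2\le2R^2 .
\]
Pick a nonzero neuron of $u$ minimizing $\psi(u_j)/\norm{u_j}^2$, and rescale it to a neuron $v$ of norm $\norm u$. If $u=0$, take $v=0$. By homogeneity, $\psi(v)\le\Psi(u)$.

Let $\theta'$ be $\sqrt{1-\eta}\,\bar\theta$ with a zero neuron replaced by $\sqrt\eta\,v$. Then $\norm{\theta'-\bar\theta}^2\le2\eta^2R^2+\eta R^2\le2\eta R^2$, so $\norm{\theta'-\theta}\le2\sqrt{2\eta}R\le t$. Also $\norm{h(\theta')-h(\theta)}\le4\eta BR^2$. Smoothness and \eqref{eq:lin} give
\begin{align*}
f(\theta^{k+1})-f(\theta)&\le\Psi(\theta')-\Psi(\theta)+\tfrac\beta2\norm{h(\theta')-h(\theta)}^2\\
&\le\eta\big(\Psi(u)-\Psi(\theta)\big)+8\beta B^2R^4\eta^2
\le\eta\big(f(u)-f(\theta)\big)+8\beta B^2R^4\eta^2 .
\end{align*}
Unrolling this recursion proves the claim.
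\end{proof}

\section{Convergence Theory: Deep Case}

\begin{proof}[Proof of Theorem~\ref{thm:deeplin}]
Positivity of $\mu$ was shown in the proof of Theorem~\ref{thm:deepesc}. Let $\rho_k=\norm{h(\theta^k)-y}$, so that $\rho_k\le\rho_0=\sqrt{2f(\theta^0)}$. Put $c=\min\{\mu/\opn Z^2,\ \tau^L/\rho_0\}$. Choose unit vectors $a,w$ with $\inp{y-h(\theta^k)}{a\,\sigma(w^\top Z)}\ge\mu\rho_k$, and note that $\norm{a\,\sigma(w^\top Z)}\le\opn Z$. Lemma~\ref{lem:path} with $\alpha=c\rho_k\le\tau^L$ produces a point within distance $t_k$ of $\theta^k$. Hence
\[
\rho_{k+1}^2\le\left(1-2c\mu+c^2\opn Z^2\right)\rho_k^2\le(1-c\mu)\rho_k^2.\qedhere
\]
\end{proof}

The correction in Lemma~\ref{lem:path} can increase the norms of the layers, so it cannot be used for \eqref{eq:spectral}. Instead, we rescale neurons in a way that preserves Gram matrices, and we realize the rescaling by contractions.

\begin{lemma}[Rescaling by a contraction]\label{lem:contract}
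Let $M\in\R^{m\times n}$, and let $\Pi$ be the orthogonal projector onto its column space. Let $S=\operatorname{diag}(c)$ with $c\ge0$ and $M^\top S^2M=M^\top M$. There is a matrix $T$ such that:
\begin{enumerate}[(i)]
\item $\opn T\le1$, $TM=SM$ and $T^\top SM=M$;
\item row $j$ of $T$ vanishes whenever $c_j=0$;
\item for every matrix $W$ with $m$ rows, $\norm{(T-I)W}^2\le3\sum_j(c_j-1)^2\,\omega_j(W,M)$, where
\[
\omega_j(W,M):=\|e_j^\top\Pi W\|^2+\|e_j^\top(I-\Pi)W\|^2 .
\]
\end{enumerate}
The weights $\omega_j(W,M)$ do not depend on $c$, and they sum to $\norm W^2$.
\end{lemma}

\begin{proof}
The hypothesis says that $\Pi S^2\Pi=\Pi$. So $S$ is an isometry on the range of $\Pi$, and $\Pi'=S\Pi S$ is the orthogonal projector onto its image. Let $D$ be the diagonal projector onto the coordinates with $c_j>0$. Since $DS=S$, the matrix $D-\Pi'$ is an orthogonal projector, and $(D-\Pi')S\Pi=0$. Define
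\[
T=S\Pi+(D-\Pi')(I-\Pi).
\]
The two terms have orthogonal ranges, so $\norm{Tx}^2\le\norm{\Pi x}^2+\norm{(I-\Pi)x}^2=\norm x^2$. From $\Pi M=M$ we get $TM=SM$ and $T^\top SM=\Pi S^2\Pi M=M$. This proves (i), and (ii) follows from $DT=T$.

For (iii), the identity $\Pi S(I-\Pi)=\Pi(S-I)(I-\Pi)$ gives
\[
T-I=(S-I)\Pi+(D-I)(I-\Pi)-S\Pi(S-I)(I-\Pi).
\]
The last two terms are supported on disjoint sets of rows. Moreover $|D_{jj}-1|\le|c_j-1|$ and $\opn{S\Pi}\le1$. Therefore
\[
\norm{(T-I)W}\le\norm{(S-I)\Pi W}+\sqrt2\norm{(S-I)(I-\Pi)W},
\]
and the Cauchy--Schwarz inequality gives (iii).
\end{proof}

\begin{lemma}[Pruning without increasing layer norms]\label{lem:prune}
Let $q=n(n+1)$, and let $\theta$ be any network \eqref{eq:net}. There is a network $\bar\theta$ with $h(\bar\theta)=h(\theta)$ in which no layer has a larger Frobenius or operator norm than in $\theta$. It can be chosen to satisfy either of the following:
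\begin{enumerate}[(a)]
\item $\bar\theta$ uses at most $q$ neurons in each hidden layer;
\item for a given $s\ge1$ with $m>q+s+1$, it leaves at least $s$ neurons unused in each hidden layer, and $\norm{\bar\theta-\theta}^2\le12\kappa\norm\theta^2$, where $\kappa=s/(m-q-s-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a hidden layer $r$ of $\theta$, and let $Y_r=W_rH_{r-1}$, so that $H_r=\sigma(Y_r)$. Associate with neuron $j$ the pair of symmetric matrices
\[
v_j=\big(Y_r^\top e_je_j^\top Y_r,\ H_r^\top e_je_j^\top H_r\big),
\]
which lies in a space of dimension $q$. For (a), choose $c$ by Fact~\ref{fact:cara}. For (b), choose $c$ by Lemma~\ref{lem:reweight} with the weights $\omega_j(W_r,Y_r)+\omega_j(W_{r+1}^\top,H_r)$, whose sum is $\norm{W_r}^2+\norm{W_{r+1}}^2$.

In both cases $S_r=\operatorname{diag}(c)$ satisfies the hypothesis of Lemma~\ref{lem:contract} for $M=Y_r$ and for $M=H_r$. Call the resulting contractions $T_r$ and $\hat T_r$, respectively. With $T_L=I$ and $\hat T_0=S_0=I$, define
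\[
\bar W_r=T_r\,W_r\,\hat T_{r-1}^\top\qquad(1\le r\le L).
\]
Multiplication by contractions increases neither the Frobenius nor the operator norm. By Lemma~\ref{lem:contract}(ii), every neuron with $c_j=0$ has zero incoming and outgoing weights.

We claim that the activations of $\bar\theta$ are $S_rH_r$. If this holds for layer $r-1$, then
\[
\bar W_rS_{r-1}H_{r-1}=T_rW_rH_{r-1}.
\]
For $r<L$ the right side equals $S_rY_r$, and $\sigma(S_rY_r)=S_rH_r$. For $r=L$ it equals $h(\theta)$. This proves the claim and shows that $h(\bar\theta)=h(\theta)$.

It remains to bound the distance in (b). We have $\bar W_r-W_r=(T_r-I)W_r+T_rW_r(\hat T_{r-1}-I)^\top$. Lemmas~\ref{lem:contract}(iii) and~\ref{lem:reweight} now give
\begin{align*}
\norm{\bar\theta-\theta}^2&\le2\sum_{r=1}^{L-1}\left(\norm{(T_r-I)W_r}^2+\|(\hat T_r-I)W_{r+1}^\top\|^2\right)\\
&\le6\kappa\sum_{r=1}^{L-1}\left(\norm{W_r}^2+\norm{W_{r+1}}^2\right)\le12\kappa\norm\theta^2.\qedhere
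\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
On the set $\{f\le f(\theta^0)\}$ we have $\norm{W_1}^2+\norm{W_L}^2\le R^2$ and $\norm\theta\le\bar R$. This set is compact, so a minimizer exists. Applying Lemma~\ref{lem:prune}(a) to it proves (i).

For (ii), let $u=(U_1,\dots,U_L)$ be a minimizer that uses at most $s$ neurons in each hidden layer, and let $f(\theta)\le f(\theta^0)$. Take $\bar\theta$ from Lemma~\ref{lem:prune}(b), so that $f(\bar\theta)\le f(\theta)$. Permute the neurons of $u$ so that it uses only neurons unused by $\bar\theta$. With $\eta=\min\{1,t^2/(8R^2)\}$, define $\theta'$ by
\[
W_r'=\sqrt{1-\eta}\,\bar W_r+\sqrt\eta\,U_r\quad(r\in\{1,L\}),\qquad W_r'=\bar W_r+U_r\quad(1<r<L).
\]
In each inner layer, the two summands occupy disjoint rows and disjoint columns, so $\opn{W_r'}\le1$. The two subnetworks do not interact. By positive homogeneity, $h(\theta')=(1-\eta)h(\bar\theta)+\eta h(u)$, and the regularizer is the same convex combination. Hence
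\[
f(\theta')\le(1-\eta)f(\theta)+\eta f_\star .
\]
Each inner $U_r$ has rank at most $s$ and operator norm at most $1$, so $\norm{U_r}^2\le s\le\kappa m$. As in the proof of Theorem~\ref{thm:conv}(ii), the outer layers contribute at most $2\eta R^2$ to $\norm{\theta'-\bar\theta}^2$. Thus $\norm{\theta'-\bar\theta}^2\le2\eta R^2+\kappa\bar R^2$, and
\[
\norm{\theta'-\theta}\le(\sqrt{12}+1)\sqrt\kappa\,\bar R+\sqrt{2\eta}\,R\le\frac t2+\frac t2 .
\]
This proves \eqref{eq:rate}. Lemma~\ref{lem:finite}, with $\bar R$ in place of $R$, gives finite termination.

Finally, if $s=q$ and $m\ge4q+2$, then $\kappa\le2q/m\le2(n+1)^2/m$. Since $9\sqrt2<13$, the last statement follows.
\end{proof}

\end{document}
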